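\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bbm,cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{proposition}{\textbf{Proposition}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\rms}[1]{\Vert #1\Vert_{\mathrm{rms}}}

\begin{document}

\title{A Short Proof of the Convergence Bound for Heterogeneity-aware
Split Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Split federated learning (SFL) trains the first layers of a model on edge
devices and the remaining layers on a server. The HASFL framework of Lin
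\textit{et al.} selects batch sizes and cut layers by means of a non-convex
convergence bound. However, the proof of this bound passes through a drift
lemma and separate estimates for the two sides of the cut, one of which is
false as stated. We prove the bound, with the same constants and range of
learning rates, in two displays: a triangle inequality and a completed
square. A brief addition reduces the drift coefficient from $4I^2$ to
$(I-1)(2I-1)/6$, where $I$ is the aggregation interval. A two-device example
shows that this coefficient is within a factor of two of the best possible.
\end{abstract}

\section{Introduction}\label{sec:intro}

Federated learning~\cite{mcmahan} lets devices train a common model without
pooling their data, but each device has to run the entire network. Split
learning~\cite{vepakomma} moves the deeper layers to a server, and split
federated learning (SFL)~\cite{thapa} does so for many devices in parallel.
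Since a round lasts as long as its slowest device needs, Lin \textit{et
al.}~\cite{hasfl} introduced heterogeneity-aware SFL (HASFL), in which every
device has its own batch size (BS) and model splitting (MS) decision. Both
decisions rest on their main theorem~\cite[Theorem~1]{hasfl}, a bound on the
mean squared gradient norm.

Two choices lengthen the proof of that theorem. i) \textbf{Splitting the
estimates:} The client-side and server-side layers are analyzed separately.
Yet the mean of the device models obeys the same update rule on both sides
of the cut, so the split is unnecessary. ii) \textbf{Squaring early:} The
disagreement between devices is measured by its mean square. Every sum over
rounds or devices then calls for
\begin{equation}\label{eq:cs}
\Big\Vert\sum_{r=1}^n\bz_r\Big\Vert^2\le n\sum_{r=1}^n\Vert\bz_r\Vert^2 .
\end{equation}
The root mean square is a norm, so the triangle inequality handles all these
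sums together and bounds the gradient bias directly.

This paper contributes the following.
\begin{itemize}
\item We prove the HASFL bound at full strength, with no auxiliary lemma, no
blockwise estimates, and no use of~\eqref{eq:cs}.
\item We obtain from the same argument a drift term more than twelve times
smaller.
\item We give an example showing that the smaller term is nearly optimal.
It also refutes an intermediate step of~\cite{hasfl}, which our proof does
not need.
\end{itemize}

Section~\ref{sec:related} reviews earlier proofs and
Section~\ref{sec:framework} describes the algorithm.
Section~\ref{sec:convergence} contains the proof.
Section~\ref{sec:evaluation} compares it with its predecessors and examines
tightness, and Section~\ref{sec:conclusions} concludes.

\section{Related Work}\label{sec:related}

The bound descends from the theory of local stochastic gradient descent
(SGD). Stich~\cite{stich}, building on the perturbed iterates of Mania
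\textit{et al.}~\cite{mania}, followed the mean of the local models and
bounded the deviation from it in a separate lemma. Yu \textit{et
al.}~\cite{yu} treated smooth non-convex losses in this way. Their Theorem~1
is the HASFL bound for an unsplit model with equal BSs, and its proof is the
closest predecessor of ours. Nadiradze \textit{et al.}~\cite{nadiradze}
turned bounded deviation into a general consistency condition. Ajalloeian
and Stich~\cite[Lemma~2]{ajalloeian} gave a one-step descent inequality for
SGD with biased gradients.

For SFL, Lin \textit{et al.} obtained bounds that depend on the cut layer
in~\cite{adaptsfl,hsfl}, and allowed unequal BSs in~\cite{hasfl}. Li
\textit{et al.}~\cite{splitcom,splitlite} added errors caused by activation
reuse and compression. Zhao \textit{et al.}~\cite{zhao} recently analyzed a
protocol in which layers migrate at every step. They apply smoothness to
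the whole model, as we do. Their disagreement lemma uses ages that grow
additively between aggregations, which expresses the same principle as our
triangle inequality. Their proof tracks an age for each device and layer,
and then passes from disagreement to bias by Jensen's inequality.

We claim no new inequality. The mean model and the telescoping sum are taken
from~\cite{stich,yu}, and Eqn.~\eqref{eq:descent} below is the usual
calculation for biased SGD~\cite{yu,ajalloeian}. The variance identity in
Corollary~\ref{cor:sharp} is the idea behind~\cite[Lemma~3.3]{stich}. Our
simplification consists in showing that the other estimates of the existing
proofs can be replaced by the single line~\eqref{eq:bias}.

\section{The Heterogeneity-aware SFL Framework}\label{sec:framework}

We recall the model of~\cite{hasfl} in Section~\ref{sec:model} and its
training rule in Section~\ref{sec:procedure}.

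\subsection{System Model}\label{sec:model}

A network with $L$ layers and parameter vector $\bw$ is trained to minimize
\begin{equation}
f(\bw)=\frac1N\sum_{i=1}^N f_i(\bw),\qquad
f_i(\bw)=\E_{\xi_i}[F_i(\bw;\xi_i)],
\end{equation}
whose minimum value is $f^*$. Three parties take part.
\begin{itemize}
\item \textbf{Edge devices:} Device $i\in\{1,\dots,N\}$ draws mini-batches
$\xi_i$ of size $b_i$ and runs the layers up to its own cut. The deepest cut
is $L_c$.
\item \textbf{Edge server:} It keeps one shared copy of the layers beyond
$L_c$. For each device, it also keeps a private copy of the layers between
that device's cut and $L_c$.
\item \textbf{Fed server:} It averages the $N$ copies of layers
$1,\dots,L_c$ once every $I$ rounds.
\end{itemize}
Thus the first $L_c$ layers are specific to a device, wherever they are
stored. We write $\bP$ for the coordinate projection onto these layers, and
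$\bw_i^t$ for the complete model of device $i$ after round $t$. All devices
start from the same point $\bw^0$.

\subsection{HASFL Procedure}\label{sec:procedure}

In round $t$, the devices draw fresh mini-batches $\xi_i^t$ independently of
one another. The forward and backward passes produce
$\bg_i^t=\nabla F_i(\bw_i^{t-1};\xi_i^t)$, whose mean given the earlier
rounds is $\nabla f_i(\bw_i^{t-1})$. Put $\bg^t=\frac1N\sum_i\bg_i^t$. With
learning rate $\gamma$, a round of~\cite[Algorithm~1]{hasfl} has two stages.

\textit{a. Split training:} The first $L_c$ layers of model $i$ move by the
corresponding coordinates of $-\gamma\bg_i^t$, and the shared layers move by
those of $-\gamma\bg^t$. The total displacement is
$-\gamma\bg^t-\gamma\bP(\bg_i^t-\bg^t)$.

\textit{b. Aggregation:} If $I$ divides $t$, every model is then replaced by
the mean of the $N$ models.

In terms of the mean model $\bw^t=\frac1N\sum_i\bw_i^t$ and the offsets
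$\bd_i^t=\bw_i^t-\bw^t$, the procedure reads
\begin{align}
\bw^t&=\bw^{t-1}-\gamma\bg^t,\label{eq:mean}\\
\bd_i^t&=\begin{cases}
\mathbf{0},& t\bmod I=0,\\
\bd_i^{t-1}-\gamma\bP(\bg_i^t-\bg^t),&\text{otherwise}.
\end{cases}\label{eq:offset}
\end{align}

\section{Convergence Analysis of HASFL}\label{sec:convergence}

This section states the hypotheses, proves the bound, and then sharpens it.
The hypotheses are those of~\cite{hasfl}. Of the layerwise moment bounds
assumed there, we list only the two instances that we need.

\begin{assumption}[Smoothness]\label{asp:1}
Every $f_i$ is differentiable, and for all $\bw$ and $\bw'$,
\begin{equation}
\Vert\nabla f_i(\bw)-\nabla f_i(\bw')\Vert\le\beta\Vert\bw-\bw'\Vert .
\end{equation}
\end{assumption}

\begin{assumption}[Variance and second moment]\label{asp:2}
There are constants $\sigma_j$ and $G_j$, indexed by layer, such that for
all $i$ and $\bw$,
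\begin{align}
\E_{\xi_i}\Vert\nabla F_i(\bw;\xi_i)-\nabla f_i(\bw)\Vert^2
&\le\sum_{j=1}^{L}\frac{\sigma_j^2}{b_i},\label{eq:variance}\\
\E_{\xi_i}\Vert\bP\nabla F_i(\bw;\xi_i)\Vert^2
&\le\sum_{j=1}^{L_c}G_j^2 .\label{eq:moment}
\end{align}
\end{assumption}

We abbreviate $\vartheta=f(\bw^0)-f^*$ and
\begin{equation}
V=\frac1{N^2}\sum_{i=1}^N\sum_{j=1}^L\frac{\sigma_j^2}{b_i},\qquad
G=\Big(\sum_{j=1}^{L_c}G_j^2\Big)^{1/2},
\end{equation}
and write $\rms{\bz}=(\E\Vert\bz\Vert^2)^{1/2}$ for the $L^2$ norm of a
random vector.\footnote{All expectations below are finite. Each
$\nabla f_i$ grows at most linearly, so~\eqref{eq:variance} and induction on
$t$ show that the models and gradients are square integrable. Moreover, $f$
grows at most quadratically.} Integrating $\nabla f$ along a segment and
using Assumption~\ref{asp:1} gives the familiar inequality
\begin{equation}\label{eq:quadratic}
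f(\bw+\bu)\le f(\bw)+\langle\nabla f(\bw),\bu\rangle
+\frac\beta2\Vert\bu\Vert^2 .
\end{equation}

\begin{theorem}[Theorem~1 of~\cite{hasfl}]\label{thm:main}
Let Assumptions~\ref{asp:1} and~\ref{asp:2} hold and let
$0<\gamma\le1/\beta$. For every $R\ge1$,
\begin{equation}\label{eq:main}
\begin{aligned}
&\frac1R\sum_{t=1}^R\E\Vert\nabla f(\bw^{t-1})\Vert^2\\
&\qquad\le\frac{2\vartheta}{\gamma R}+\beta\gamma V
+\mathbbm{1}_{\{I>1\}}4I^2\beta^2\gamma^2G^2 .
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Fix $t$, and put $k=(t-1)\bmod I$, $\ba=\nabla f(\bw^{t-1})$ and
$\bmm=\frac1N\sum_i\nabla f_i(\bw_i^{t-1})$. By~\eqref{eq:moment}, every
$\bP\bg_i^\tau$ has rms norm at most $G$, and hence so does the mean
$\bP\bg^\tau$. By~\eqref{eq:offset}, $\bd_i^{t-1}$ is therefore a sum of $k$
terms of rms norm at most $2\gamma G$. Assumption~\ref{asp:1} and the
triangle inequality give
\begin{equation}\label{eq:bias}
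\rms{\bmm-\ba}\le\frac\beta N\sum_{i=1}^N\rms{\bd_i^{t-1}}
\le2k\beta\gamma G .
\end{equation}

Given the earlier rounds, $\ba$ and $\bmm$ are fixed, while $\bg^t$ has mean
$\bmm$ and, by independence and~\eqref{eq:variance}, variance at most $V$.
Hence
\begin{align}
&\frac2\gamma\,\E[f(\bw^t)-f(\bw^{t-1})]\nonumber\\
&\quad\overset{(a)}{\le}
\E[-2\langle\ba,\bg^t\rangle+\beta\gamma\Vert\bg^t\Vert^2]\nonumber\\
&\quad\overset{(b)}{\le}
\E[-2\langle\ba,\bmm\rangle+\Vert\bmm\Vert^2]+\beta\gamma V\nonumber\\
&\quad=\rms{\bmm-\ba}^2-\rms{\ba}^2+\beta\gamma V,\label{eq:descent}
\end{align}
where (a) is~\eqref{eq:quadratic} applied to~\eqref{eq:mean}, and (b) uses
this mean and variance together with $\beta\gamma\le1$.

Insert~\eqref{eq:bias} and average over $t=1,\dots,R$. The left side
telescopes to at least $-2\vartheta/(\gamma R)$, and
$k\le\mathbbm{1}_{\{I>1\}}I$. This is~\eqref{eq:main}.
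\end{proof}

The theorem is now proved. The same two displays also yield a better
constant.

\begin{corollary}\label{cor:sharp}
Theorem~\ref{thm:main} holds with $\mathbbm{1}_{\{I>1\}}4I^2$ replaced by
$C_I=(I-1)(2I-1)/6$. In particular, the left side of~\eqref{eq:main} is at
most $\varepsilon$ whenever
\begin{equation}\label{eq:rounds}
R\ge\frac{2\vartheta}
{\gamma\,(\varepsilon-\beta\gamma V-C_I\beta^2\gamma^2G^2)}
\end{equation}
and the denominator is positive.
\end{corollary}

\begin{proof}
In every round $\tau$,
\begin{align*}
&\frac1N\sum_{i=1}^N\rms{\bP(\bg_i^\tau-\bg^\tau)}^2\\
&\qquad=\frac1N\sum_{i=1}^N\rms{\bP\bg_i^\tau}^2-\rms{\bP\bg^\tau}^2\le G^2 .
\end{align*}
An arithmetic mean is at most the quadratic mean, so the increments
in~\eqref{eq:offset} have rms norm at most $\gamma G$ on average over $i$.
This removes the factor $2$ from~\eqref{eq:bias}. The mean of $k^2$ over a
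full period $k=0,\dots,I-1$ is $C_I$, and its mean over an initial part of a
period is no larger.
\end{proof}

\textbf{Insight 1:} BS and MS never meet in the proof. The BSs enter only
through the variance in~\eqref{eq:descent}, and the cut enters only through
the bias in~\eqref{eq:bias}. When $I=1$, we always have $k=0$, and the bias
vanishes without a separate case.

\textbf{Insight 2:} The bound in~\cite{hasfl} is stated for fixed $b_i$ and
$L_c$, although the algorithm may revise the BSs after any round and the cuts
at any aggregation. Our proof covers such revisions, even when they depend
on the earlier rounds. Indeed, $\bP$ is constant between aggregations,
so~\eqref{eq:bias} and~\eqref{eq:descent} hold with $G^2$ and $V$ replaced by
their expected values in round $t$. In particular, \eqref{eq:main} holds
whenever $b_i$ is a lower bound on the BSs of device $i$ and $L_c$ is an
upper bound on all cuts.

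\section{Comparison and Tightness}\label{sec:evaluation}

This section assesses i) what the proof removes and ii) how much its brevity
loses. Neither part is needed for Theorem~\ref{thm:main}.

\subsection{Comparison with Earlier Proofs}

Table~\ref{tab:compare} compares our proof with that of~\cite{hasfl} and with
the shorter proof in~\cite{yu}, which covers only the unsplit case. Both
earlier proofs expand the local and mean trajectories, apply~\eqref{eq:cs}
three times to obtain a drift lemma, and apply it again to convert drift
into bias. Eqn.~\eqref{eq:bias} replaces all these steps. Their separate
estimates of the step length and of the inner product are merged
in~\eqref{eq:descent}.

\begin{table}[t]
\centering
\caption{Ingredients of the Three Proofs.}\label{tab:compare}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}
\hline
 & \cite{hasfl} & \cite{yu} & \textbf{Here}\\ \hline
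Covers MS and unequal BSs & yes & no & yes\\ \hline
Separate drift lemma & yes & yes & no\\ \hline
Applications of~\eqref{eq:cs} & 5 & 4 & 0\\ \hline
Estimates split at the cut & yes & -- & no\\ \hline
\end{tabular}
\end{table}

Treating the model as a whole also matters for correctness. Eqn.~(25)
of~\cite{hasfl} asserts that the server-side block of $\bmm-\ba$ vanishes
because the devices share the server-side parameters. However, a server-side
gradient depends on the client-side parameters through the activations. In
the example below, \textit{all} of the bias lies in the server-side block.
Eqn.~\eqref{eq:bias} bounds the entire vector, so the theorem is unaffected.

\subsection{Tightness of the Drift Term}

\begin{proposition}\label{prop:lower}
Fix $I\ge2$. If Theorem~\ref{thm:main} holds with $4I^2$ replaced by a number
$C$ that depends only on $I$, then $C\ge(I-1)^2/4$.
\end{proposition}

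\begin{proof}
Take two devices, a scalar client-side layer $x$, a scalar server-side layer
$y$, and exact gradients of
\begin{equation*}
f_\pm(x,y)=\pm\big(\sin x\sin y-\gamma^{-1/2}x\big)-c\sin y,
\end{equation*}
where $\gamma\le1/2$ and $c\in[0,1]$. Then $f=-c\sin y$. The Hessian of
$\sin x\sin y$ has eigenvalues $\cos(x+y)$ and $-\cos(x-y)$. Thus the
hypotheses hold with $\beta=1+c$, $G=1+\gamma^{-1/2}$ and $V=0$.

Start at the origin. Until the first aggregation, the two models are
$(\pm x_k,y_k)$, where
\begin{align*}
x_{k+1}&=x_k+\sqrt\gamma-\gamma\cos x_k\sin y_k,\\
y_{k+1}&=y_k+\gamma(c-\sin x_k)\cos y_k .
\end{align*}
As $\gamma\to0$, we have $x_k=k\sqrt\gamma+O(\gamma)$ and $y_k=O(\gamma)$,
uniformly in $c$ and in $k\le I$. For small $\gamma$, the value $y_I$ is
therefore negative at $c=0$ and positive at $c=1$. By continuity, we can
choose $c$ with $y_I=0$, and then
\begin{equation*}
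c=\frac{\sum_{k=0}^{I-1}\sin x_k\cos y_k}{\sum_{k=0}^{I-1}\cos y_k}
=\frac{I-1}{2}\sqrt\gamma+O(\gamma).
\end{equation*}
Aggregation returns both models to the origin, so the run is periodic.
Since $\beta^2\gamma^2G^2=(1+o(1))\gamma$, we obtain, uniformly in $t$ and
with $k=t\bmod I$,
\begin{align*}
\Vert\nabla f(\bw^t)\Vert^2&=c^2\cos^2y_k\\
&=(1+o(1))\frac{(I-1)^2}{4}\,\beta^2\gamma^2G^2 .
\end{align*}
Let $R\to\infty$ in the assumed bound, and then let $\gamma\to0$.
\end{proof}

In this example $\bmm-\ba=(0,\sin x_k\cos y_k)$ in round $k+1$, so the
server-side bias is nonzero for $1\le k<I$. The ratio of $C_I$ to the lower
bound is $2(2I-1)/(3(I-1))$, which equals $2$ at $I=2$ and decreases to
$4/3$. At $I=15$, the value used in the experiments of~\cite{hasfl}, the
original coefficient is $900$, ours is less than $68$, and no valid
coefficient is less than $49$.

\section{Conclusions}\label{sec:conclusions}

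We have derived the HASFL convergence bound from a triangle inequality for
the gradient bias and one descent calculation for the whole model. The
argument keeps the original hypotheses and avoids the faulty server-side
estimate. It also gives a drift coefficient that is more than twelve times
smaller and is optimal up to a factor of two. The bound retains its form, so
the smaller coefficient can be substituted directly into the BS and MS
optimization of~\cite{hasfl}.

\begin{thebibliography}{99}

\bibitem{mcmahan}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas,
``Communication-efficient learning of deep networks from decentralized
data,'' in \emph{Proc. AISTATS}, 2017.

\bibitem{vepakomma}
P.~Vepakomma, O.~Gupta, T.~Swedish, and R.~Raskar, ``Split learning for
health: Distributed deep learning without sharing raw patient data,''
arXiv:1812.00564, 2018.

\bibitem{thapa}
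C.~Thapa, M.~A.~P. Chamikara, S.~Camtepe, and L.~Sun, ``SplitFed: When
federated learning meets split learning,'' in \emph{Proc. AAAI}, 2022.

\bibitem{hasfl}
Z.~Lin, Z.~Chen, X.~Chen, W.~Ni, and Y.~Gao, ``HASFL: Heterogeneity-aware
split federated learning over edge computing systems,'' arXiv:2506.08426,
2025.

\bibitem{stich}
S.~U. Stich, ``Local SGD converges fast and communicates little,'' in
\emph{Proc. ICLR}, 2019, arXiv:1805.09767.

\bibitem{mania}
H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I.
Jordan, ``Perturbed iterate analysis for asynchronous stochastic
optimization,'' \emph{SIAM J. Optim.}, vol.~27, no.~4, pp.~2202--2229, 2017.

\bibitem{yu}
H.~Yu, S.~Yang, and S.~Zhu, ``Parallel restarted SGD with faster convergence
and less communication: Demystifying why model averaging works for deep
learning,'' in \emph{Proc. AAAI}, 2019, arXiv:1807.06629.

\bibitem{nadiradze}
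G.~Nadiradze, I.~Markov, B.~Chatterjee, V.~Kungurtsev, and D.~Alistarh,
``Elastic consistency: A general consistency model for distributed
stochastic gradient descent,'' arXiv:2001.05918, 2020.

\bibitem{ajalloeian}
A.~Ajalloeian and S.~U. Stich, ``On the convergence of SGD with biased
gradients,'' arXiv:2008.00051, 2020.

\bibitem{adaptsfl}
Z.~Lin, G.~Qu, W.~Wei, X.~Chen, and K.~K. Leung, ``AdaptSFL: Adaptive split
federated learning in resource-constrained edge networks,''
arXiv:2403.13101, 2024.

\bibitem{hsfl}
Z.~Lin \emph{et al.}, ``Hierarchical split federated learning: Convergence
analysis and system optimization,'' arXiv:2412.07197, 2024.

\bibitem{splitcom}
T.~Li, Y.~Tang, Y.~Song, C.~Wu, X.~Liu, P.~Li, and X.~Chen, ``SplitCom:
Communication-efficient split federated fine-tuning of LLMs via temporal
compression,'' arXiv:2602.10564, 2026.

\bibitem{splitlite}
T.~Li, Y.~Tang, Q.~Guo, and X.~Chen, ``SplitLite: Low-rank residual
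compression for split learning,'' arXiv:2608.23018, 2026.

\bibitem{zhao}
Z.~Zhao, Y.~Ma, T.~Li, and X.~Chen, ``Online model splitting and layer
migration for split federated learning in wireless networks,''
arXiv:2612.27874, 2026.

\end{thebibliography}
\end{document}
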